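# Testing Hypotheses About Many Coins with Finite Statistics

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Each of $d$ coins has an unknown bias in $[\frac14,\frac34]$. At each trial a randomly chosen coin is tossed, and its name and outcome update an $m$-valued statistic by a rule that may vary with time. We ask which composite hypotheses can be resolved with a number $n$ of trials polynomial in $d$. The answer depends on whether the biases vary continuously.

Suppose that under one prior the biases are independent, with densities bounded below. We show that the statistic cannot distinguish this prior from any other that agrees with it on every set of $K$ coins. For fixed $m$, the order of $K$ is $(\log n)^{m+1}$, whatever $d$ may be. For the arcsine prior it suffices that the moments agree up to order $(\log n)^{m+2}$, and this exponent is correct to within an additive constant. We deduce an explicit pair of hypotheses, separated in total variation by $1/16$, for which unlimited memory needs $O(d)$ trials and every fixed $m$ needs $\exp\Omega((d/\log d)^{1/(m+1)})$.

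Suppose instead that every bias is $\frac14$ or $\frac34$. Then a hypothesis can be tested against its complement with bounded memory and polynomially many trials if and only if it has Boolean formulas of polynomial size. Seven states then always suffice. Six do not, unless the nonuniform circuit classes $\mathrm{NC}^1$ and $\mathrm{AC}^0[6]$ coincide. Unconditionally, the least number of states is four for parity and five for divisibility by three.

## 1. Introduction and discussion of sample size

Let $\theta\in[-1,1]^d$, and let coin $i$ have bias $p_i=\frac12+\frac14\theta_i$. We observe independent pairs $X_t=(I_t,Y_t)$, where $I_t$ is uniform on $\{1,\dots,d\}$ and $Y_t$ is a toss of coin $I_t$. An *$m$-state algorithm* starts from a fixed $T_0$ and computes

$$T_t=f_t(T_{t-1},X_t),\qquad t=1,\dots,n,\tag{1.1}$$

where $T_t$ takes $m$ values. The rules $f_t$ are arbitrary and may depend on $d$ and $n$. They may be randomized, independently from trial to trial. The decision is a function of $T_n$.

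The *power function* is $\beta(\theta)=\Pr_\theta\{\text{decide }H_1\}$. The algorithm *resolves* the hypotheses if $\beta\le\frac13$ on $H_0$ and $\beta\ge\frac23$ on $H_1$. Throughout, $m,n\ge2$, and $\log$ is to base 2.

Cover [10] introduced (1.1). He showed that four states decide, in the limit, on which side of a threshold the bias of a coin lies. Koplowitz [13] showed that three states suffice for two simple hypotheses. These algorithms wait for rare runs. The results leave open what a finite statistic can do about a complicated hypothesis in a reasonable number of trials.

For one coin this is the coin problem of Brody and Verbin [8] and Steinberger [17]. There, $m$ states and $n$ tosses detect a change of bias of order $(\log n)^{-(m-2)}$. The difficulty comes from the closeness of the hypotheses. Raz [14] obtained exponential lower bounds for well-separated distributions, but on a sample space that is itself exponentially large. Other tradeoffs between memory and sample size may be found in [6] and [20]. We know of no earlier lower bound for (1.1), for explicit and well-separated hypotheses, that is superpolynomial in the size of the sample space for every fixed $m$.

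There is a reason to expect such a bound to be difficult. With polynomially many trials, each bias can be measured again whenever it is needed. Section 3 shows that seven states can therefore evaluate any small Boolean formula of two-valued biases. No superpolynomial lower bound on formula size is known for an explicit function.

Continuity removes this obstacle. Informally, a coin whose bias is close to a threshold gives different answers when it is measured twice, and the memory has no room to record the first answer. Theorem 1 turns this into a general principle. With unlimited memory, two priors give the same law to $n$ observations exactly when their moments agree up to degree $n$. With $m$ states, and with one prior a product of arcsine laws, agreement up to degree $(\log n)^{m+O(1)}$ already makes them nearly indistinguishable.

Section 2 proves this principle, using the Fourier bound of Chattopadhyay, Hatami, Reingold and Tal [9]. Section 3 treats two-valued biases. Its algorithm combines Cover's run test with Barrington's theorem [3]. The main work there is the converse, which shows that the two states spent on overcoming noise cannot be saved.

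## 2. The case of continuous biases

The *arcsine law* is the law of $\cos x$ for $x$ uniform on the circle. Its density on $[-1,1]$ is at least $1/\pi$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\beta$ be the power function of an $m$-state algorithm using $n$ observations, and let $0<\varepsilon\le\frac12$. Let $\mu=\mu_1\times\dots\times\mu_d$ and $\nu$ be priors on $[-1,1]^d$. Assume one of the following.*

*(i) Each $\mu_i$ is at least $1/B$ times Lebesgue measure on $[-1,1]$. Every set of at most $B(C\log(n/\varepsilon))^{m+1}$ coordinates has the same joint law under $\nu$ as under $\mu$.*

*(ii) Each $\mu_i$ is the arcsine law. The priors $\nu$ and $\mu$ have the same mixed moments of total degree at most $(C\log(n/\varepsilon))^{m+2}$.*

*Then*

$$\Big|\int\beta\,d\nu-\int\beta\,d\mu\Big|\le\varepsilon.$$

Nothing else is assumed about $\nu$, which may be singular with respect to $\mu$.

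We use the following result of [9]. Suppose that $g:\{-1,1\}^n\to\{0,1\}$ is computed by a deterministic time-varying rule with $m$ states that reads each variable once, in order. Write $g(y)=\sum_S\hat g(S)\prod_{t\in S}y_t$. Then, for an absolute constant $C_0\ge1$ and all $r\ge0$,

$$\sum_{|S|=r}|\hat g(S)|\le\Lambda^r,\qquad \Lambda=(C_0\log n)^m.\tag{2.1}$$

In the next two lemmas, $v(\theta)=\Pr_\theta\{T_t=u\}$ for a fixed state $u$ and time $t\le n$. This is a polynomial of degree at most $n$.

**Lemma 1.** *For every $\theta\in[-1,1]^d$ and $r\ge0$,*

$$\sum_{|\alpha|=r}\frac{|\partial^\alpha v(\theta)|}{\alpha!}\le\Lambda^r.\tag{2.2}$$

**Proof.** Let $z\in[-1,1]^d$. A toss with bias $\frac12+\frac14(\theta_i+z_i)$ may be produced by choosing, with equal probabilities, a toss with bias $(1+\theta_i)/2$ or a toss with bias $(1+z_i)/2$.

Condition on the indices $I_s$, the randomization, these choices, and the outcomes of the tosses of the first kind. The joint law of these variables does not involve $z$. The indicator of $\{T_t=u\}$ becomes a function $g$ of the remaining tosses, and (2.1) applies to it. Its conditional mean is $\sum_S\hat g(S)\prod_{s\in S}z_{I_s}$.

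After averaging, the coefficients of degree $r$ in $z\mapsto v(\theta+z)$ therefore have absolute sum at most $\Lambda^r$. This is (2.2). ∎

For the rest of the proof of Theorem 1, the *degree* of a polynomial has two meanings. In case (i) it is the largest number of distinct variables in a monomial. In case (ii) it is the total degree. Norms $\|\cdot\|_2$ are taken in $L^2(\mu)$.

**Lemma 2.** *For $0<\eta\le\frac12$ there is a polynomial $w$ with $\|v-w\|_2\le\eta$. Its degree is $O(B\Lambda\log(1/\eta))$ in case (i) and $O(\Lambda\log n\log(1/\eta))$ in case (ii). The implied constants are absolute.*

**Proof.** *Case (i).* We pass from higher derivatives to the tail of an orthogonal expansion, as Tal [19] does for Boolean functions.

Let $E_i$ integrate out $\theta_i$, and put $D_S=\prod_{i\in S}(1-E_i)$. Let $v=\sum_A v_A$ be the orthogonal Hoeffding decomposition, in which $v_A$ depends only on the coordinates in $A$. Then $D_Sv=\sum_{A\supseteq S}v_A$.

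Let $|S|=r$. We have $|D_Sv|\le2^r$. Also, $D_Sv$ is an average of $r$-fold differences of $v$. Writing $\partial_S=\prod_{i\in S}\partial_i$, we get

$$|D_Sv|\le\int_{[-1,1]^S}|\partial_Sv|\,d\theta_S\le B^r\int|\partial_Sv|\,d\mu_S.$$

This is the step that uses the lower bound on $\mu_i$. Multiply the two bounds, integrate, and sum over $S$. By (2.2),

$$\sum_A\binom{|A|}{r}\|v_A\|_2^2=\sum_{|S|=r}\|D_Sv\|_2^2\le(2B\Lambda)^r.\tag{2.3}$$

Take $r=\lceil2\log(1/\eta)\rceil$, $k=\lceil4B\Lambda r\rceil$ and $w=\sum_{|A|\le k}v_A$. Since $\binom kr\ge(k/r)^r$, we obtain $\|v-w\|_2^2\le2^{-r}\le\eta^2$.

*Case (ii).* Put $V(x)=v(\cos x_1,\dots,\cos x_d)$, and give the torus its uniform probability measure. The Taylor coefficients of $\cos(x_i+y)-\cos x_i$ in $y$ are bounded in absolute value by those of $e^y-1$. Take $\rho=1/(4\Lambda)$. Then (2.2) gives, for every $x$,

$$\sum_\alpha\frac{|\partial^\alpha V(x)|}{\alpha!}\rho^{|\alpha|}\le\sum_{r\ge0}\Lambda^r(e^\rho-1)^r\le2.\tag{2.4}$$

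Let $\mathcal H_i$ be convolution in $x_i$ with the conjugate Dirichlet kernel $2\sum_{j=1}^n\sin jx$. The $L^1$ norm of this kernel is at most some $h$ with $1\le h=O(\log n)$. The function $V$ has degree at most $n$ in each variable. So $\mathcal H_i$ multiplies its Fourier coefficient $\hat V(q)$, $q\in\mathbb Z^d$, by $-\sqrt{-1}\,\operatorname{sgn}q_i$.

For $|\alpha|=r$, Parseval's identity and $0\le V\le1$ give

$$\sum_q\prod_i|q_i|^{\alpha_i}\,|\hat V(q)|^2=\Big|\int\partial^\alpha V\cdot\Big(\prod_{\alpha_i\text{ odd}}\mathcal H_i\Big)V\Big|\le h^r\int|\partial^\alpha V|.$$

Divide by $\alpha!$, multiply by $(\rho/h)^r$, and sum over all $\alpha$. By (2.4),

$$\sum_q e^{\rho|q|_1/h}\,|\hat V(q)|^2\le2.\tag{2.5}$$

Truncating the Fourier series to $|q|_1\le(h/\rho)\ln(2/\eta^2)$ therefore leaves an error of at most $\eta$. Since $V$ is even in each variable, the truncation is a combination of the products $\prod_i\cos q_ix_i$. Such a product is a polynomial in $\theta$ of total degree $|q|_1$. ∎

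Lemma 2 says nothing about the error under $\nu$. To control that error we enclose $\beta$ between two polynomials, as in the work of Bazzi [5], Razborov [15] and Braverman [7] on circuits. Here the enclosure comes from the recursion (1.1) itself.

**Proof of Theorem 1.** Let the row vector $v_t(\theta)$ be the law of $T_t$. Then $v_t=v_{t-1}M_t$, where $M_t(\theta)$ is a stochastic matrix whose entries are affine in $\theta$.

Take $\eta=\varepsilon/(4nm^2)$. Apply Lemma 2 to every coordinate of every $v_t$. This gives vectors $w_t$ of polynomials, of degree at most $k$, say, with $w_0=v_0$. Define

$$e_t=w_t-w_{t-1}M_t=(w_t-v_t)-(w_{t-1}-v_{t-1})M_t.\tag{2.6}$$

The first expression shows that each coordinate $e_{t,u}$ has degree at most $k+1$. The second shows that $\|e_{t,u}\|_2\le a$, where $a=2m\eta$.

A stochastic matrix does not increase the $\ell_1$ norm of a row vector. Hence (2.6) gives, at *every* point of the cube,

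$$|w_n-v_n|_1\le\sum_{t,u}|e_{t,u}|\le R,\qquad R=\frac12\sum_{t,u}\Big(a+\frac{e_{t,u}^2}{a}\Big).\tag{2.7}$$

Let $b$ be the sum of the coordinates of $w_n$ over the states that decide $H_1$. Then $|\beta-b|\le R$ everywhere.

The polynomials $b$ and $R$ have degree at most $2k+2$. For a large enough absolute $C$, this is within the bound assumed in (i) or (ii). So each has the same integral under $\nu$ as under $\mu$, and

$$\Big|\int\beta\,d\nu-\int\beta\,d\mu\Big|\le2\int R\,d\mu\le2nma=\varepsilon.\qquad∎$$

We apply Theorem 1 to the detection of an unknown signal from a known list. Let $\mathcal C\subset\{-1,1\}^d$, and consider

$$\begin{aligned}
H_0&:\ \textstyle\sum_i c_i\theta_i\le d/4\ \text{ for every }c\in\mathcal C,\\
H_1&:\ \text{for some }c\in\mathcal C,\ \ c_i\theta_i\ge0\text{ for all }i\ \text{ and }\ \textstyle\sum_i c_i\theta_i\ge d/2.
\end{aligned}\tag{2.8}$$

The total variation distance between the laws of one observation under $\theta$ and $\theta'$ is $\sum_i|\theta_i-\theta_i'|/(4d)$. The hypotheses are therefore at least $1/16$ apart. The sample space has $2d$ points, so the empirical distribution of $O(d)$ observations resolves them.

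**Theorem 2.** *Suppose that $|\mathcal C|\le2^{d/32}$, and that any $K$ coordinates of a uniformly chosen element of $\mathcal C$ are independent fair signs. There are absolute constants $c>0$ and $d_0$ such that, for $d\ge d_0$, every $m$-state algorithm resolving (2.8) satisfies*

$$\log(4n)\ge cK^{1/(m+1)}.\tag{2.9}$$

**Proof.** Let $\mu$ be the product of arcsine laws. Hoeffding's inequality gives $\mu(H_0)\ge1-|\mathcal C|e^{-d/32}=1-o(1)$.

Let $\nu$ be the law of $(c_i|\xi_i|)_{i\le d}$, where $\xi$ has law $\mu$ and $(c_i)$ is an independent uniform element of $\mathcal C$. Since $E|\xi_i|=2/\pi>\frac12$, we have $\nu(H_1)=1-o(1)$.

An algorithm resolving (2.8) thus has $\int\beta\,d\nu-\int\beta\,d\mu>\frac14$ for large $d$. But $\nu$ and $\mu$ agree on every $K$ coordinates. Theorem 1(i), with $B=\pi$ and $\varepsilon=\frac14$, forces $K<\pi(C\log4n)^{m+1}$. ∎

**Example 1.** Put $s=\lceil\log(d+1)\rceil$ and $t=\lfloor d/(32s)\rfloor$. Take the dual of the binary BCH code of length $2^s-1$ and designed distance $2t+1$. It has at most $2^{st}$ words, and any $2t$ of its coordinates are independent and fair. Let $\mathcal C$ be its restriction to $d$ coordinates, written with signs.

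Then $K$ is of order $d/\log d$. Every fixed $m$ needs $\exp\Omega((d/\log d)^{1/(m+1)})$ observations. A polynomial number of observations requires $m\ge(1-o(1))\log d/\log\log d$.

**Example 2.** The proof of Theorem 1 does not use the uniformity of $I_t$. The theorem therefore holds, on any sample space, for the families

$$dP_\theta/dP_0=1+\tfrac12\sum_i\theta_ig_i,\qquad\sum_i|g_i|\le1,\qquad\int g_i\,dP_0=0,$$

which are commonly used in nonparametric lower bounds. To produce such an observation, toss coin $i$ with probability $\int|g_i|\,dP_0$. On heads draw from the normalized measure $g_i^+P_0$, and on tails from the normalized measure $g_i^-P_0$. With the remaining probability draw from the normalized measure $(1-\sum_i|g_i|)P_0$.

We next show that the exponent $m+2$ in Theorem 1(ii) cannot be lowered below $m-5$.

**Theorem 3.** *Let $d=1$, let $\mu$ be the arcsine law, and fix $m\ge6$. There is $c_m>0$ such that the following holds for all large $n$. Some prior $\nu$ has the moments of $\mu$ up to degree $c_m(\log n)^{m-5}$, and yet some randomized $m$-state algorithm using $n$ observations has $\int\beta\,d\nu-\int\beta\,d\mu\ge\frac12$.*

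**Proof.** We use the familiar amplification by alternating conjunctions and disjunctions (see [2], [8], [17]). Put $r=m-5$, $\ell=(\ln n)/(r+3)$ and $N=\lceil\ell e^\ell\rceil$.

Fix a threshold $\tau\in[\frac14,\frac34]$. A test of level 0 succeeds if the coin falls heads and an independent event of probability $e^{-\ell}/\tau$ occurs. A test of level $j+1$ succeeds if $N$ independent tests of level $j$ all fail.

If one level succeeds with probability $e^{-\ell}(1+y)$, where $|y|\le1$, then the next succeeds with probability

$$e^{-\ell}e^{-\ell y}\big(1+O(\ell e^{-\ell})\big).\tag{2.10}$$

The exact map between these probabilities is decreasing.

Suppose that $|p_1-\tau|\ge(2/\ell)^r$. By (2.10) and monotonicity, $|y|\ge\frac12(2/\ell)^{r-j}$ at each level $j\le r$, with alternating signs. At level $r+1$ the success probability is therefore at least $(1-o(1))e^{-\ell/2}$ on one side of $\tau$, and at most $(1+o(1))e^{-3\ell/2}$ on the other. Level $r+2$ then determines the side with error $O(\ell e^{-\ell/2})$.

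Let $J=\lfloor c'\ell^r\rfloor$, with $c'$ small. Let $\nu$ be uniform on the points $\cos x_j$, where $x_j=(2j-1)\pi/(2J)$ and $1\le j\le J$. By Gauss–Chebyshev quadrature, $\nu$ has the moments of $\mu$ up to degree $2J-1$.

Write $x=\arccos\theta$. For each $x_j\in[\pi/10,9\pi/10]$, use two threshold tests to ask whether $|x-x_j|<\pi/(16J)$. Decide $H_1$ if some answer is yes. For small $c'$, all the answers are correct with probability $1-o(1)$ whenever $x$ is one of the $x_j$, or is at least $\pi/(8J)$ from all of them. Hence $\int\beta\,d\nu\ge\frac45-o(1)$ and $\int\beta\,d\mu\le\frac14+o(1)$.

The procedure uses at most $2JN^{r+2}\le n$ tosses. It is an AND–OR formula of depth $r+4$ in the tests of level 0 and their negations. Such a formula is evaluated from left to right with $r+5$ states. The state records the highest ancestor of the current leaf whose value is already forced, or that there is none. ∎

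## 3. The case of two-valued biases

Now let $\theta\in\{-1,1\}^d$. A sequence of functions $F=F_d:\{-1,1\}^d\to\{0,1\}$ defines the problem $H_0:F(\theta)=0$ against $H_1:F(\theta)=1$. Call $F$ *feasible with $m$ states* if $m$-state algorithms resolve this problem with $n\le d^{O(1)}$.

The class $\mathrm{NC}^1$ consists of the sequences with Boolean formulas of polynomial size. Equivalently, they have circuits of fan-in two and depth $O(\log d)$. The class $\mathrm{AC}^0$ is defined by circuits of constant depth and polynomial size, with negations and with AND and OR gates of any fan-in. The class $\mathrm{AC}^0[q]$ also allows gates that count modulo $q$. All these classes are nonuniform.

**Theorem 4.** *The following are equivalent.*

*(a) $F$ is feasible with some fixed number of states.*

*(b) $F$ is feasible with seven states and no randomization.*

*(c) $F\in\mathrm{NC}^1$.*

**Proof.** Clearly (b) implies (a).

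Assume (a). Write $Y_t=\theta_{I_t}Z_t$, where the sign $Z_t$ is $+1$ with probability $\frac34$. Once the $I_t$, the $Z_t$ and the randomization are fixed, each update is a map of $m$ points determined by one coordinate of $\theta$. A balanced tree composes these maps in depth $O(\log d)$.

The majority of $O(d)$ independent copies errs with probability less than $2^{-d}$ for each $\theta$. Some choice of the random variables is therefore correct for all $\theta$. Majority is in $\mathrm{NC}^1$, so (c) follows.

Assume (c). A *program on $w$ points* is a sequence of instructions, each of which applies one of two permutations according to the value of one coordinate $\theta_i$. Barrington's theorem [3] supplies a program of polynomial length on five points. Its product is the identity when $F=0$ and a fixed 5-cycle when $F=1$. It suffices to follow one point through a program on $w$ points using $w+2$ states.

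Apart from fixed permutations, an instruction consists of at most $w-1$ transpositions, to be performed only if $\theta_i=1$. With a spare state $\circ$, the transposition of $a$ and $b$ consists of three conditional moves:

$$a\to\circ,\qquad b\to a,\qquad\circ\to b.$$

A conditional move $a\to b$ is made by a run test like Cover's, using one further state $*$. At the start of a block of $L$ observations, send $a$ to $*$. If coin $i$ is seen to fall tails, send $*$ back to $a$. At the end of the block, send $*$ to $b$. Leave the other states alone.

The block carries $a$ to $b$ with probability

$$s=\Big(1-\frac1{4d}\Big)^L\ \text{ if }\theta_i=1,\qquad\Big(1-\frac3{4d}\Big)^L\le s^3\ \text{ if }\theta_i=-1.\tag{3.1}$$

After $\lceil s^{-2}\rceil$ blocks the move is in error with probability at most $2s$. Choose $L$ so that $s$ is a sufficiently small inverse polynomial. The total error is then below $\frac13$, and the number of observations is polynomial. ∎

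The construction uses two states beyond the $w$ that are permuted. The next proof shows that, apart from operations of constant depth, an $m$-state algorithm can permute only $m-2$ points.

**Theorem 5.** *Let $F$ be feasible with $m$ states, randomization being allowed. Then $F\in\mathrm{AC}^0$ if $m\le3$, $F\in\mathrm{AC}^0[2]$ if $m=4$, and $F\in\mathrm{AC}^0[6]$ if $m=5$ or $6$.*

**Proof.** We may assume $3\le m\le6$. We use three known facts.

(A) Any function of $O(\log d)$ bits is in $\mathrm{AC}^0$. So is counting up to $O(\log d)$ among polynomially many bits [2], [11]. Hence $\mathrm{AC}^0$ can compose polynomially many maps of $m$ points, provided that only $O(\log d)$ of them differ from the identity. It lists those maps in order and consults a table.

(B) Consider a fixed finite monoid. If its subgroups are trivial, products in it can be computed in $\mathrm{AC}^0$. If its subgroups are solvable, with orders dividing a power of $q$, products can be computed in $\mathrm{AC}^0[q]$. See [4] and [18].

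(C) In $\mathrm{AC}^0$ one can distinguish strings with at least $\frac35$ ones from strings with at most $\frac25$ ones [1], [2].

We construct a random circuit with input $\theta$ that samples $T_n$, with error $o(1)$ in total variation. "With high probability" will mean with probability $1-o(1)$, uniformly in $\theta$.

*Step 1: grouping the trials.* The transition matrices satisfy $\frac12M_t(0)\le M_t(\theta)\le\frac32M_t(0)$ entrywise. Let $g_t(u)$ be a most probable successor of $u$ under $M_t(0)$, and put

$$\delta_t=\sum_u\big(1-M_t(0)(u,g_t(u))\big).$$

Under any $\theta$, a state follows $g_t$ with probability at least

$$\max\{1/(2m),\,1-3\delta_t/2\}\ge(2m)^{-3\delta_t}.$$

Divide the trials into consecutive blocks. Close a block as soon as $g_t$ is not injective or the sum of the $\delta_t$ over the block reaches 1. That sum is then at most $m+1$. Any unfinished last block will be applied separately at the end.

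Let $P_j(\theta)$ be the transition matrix of the $j$th closed block. We claim that there are a constant $\gamma>0$ and noninjective maps $G_j$, independent of $\theta$, such that

$$P_j(\theta)(u,G_j(u))\ge\gamma\quad\text{for all }u\text{ and }\theta.\tag{3.2}$$

Put $\gamma_1=(2m)^{-3(m+1)}$. If the last $g_t$ of the block is not injective, take $G_j$ to be the composition of the $g_t$. Each state follows it with probability at least $\gamma_1$.

Otherwise the $g_t$ are permutations, and they define $m$ disjoint trajectories through the block. Since $\sum\delta_t\ge1$, there are two trajectories for which the probabilities of jumping from the first to the second, under $M_t(0)$, sum to at least $m^{-2}$. Under any $\theta$, the first trajectory makes exactly one jump, to the second, with probability at least $\gamma_1/(2m^2)$. Let $G_j$ send the start of the first trajectory to the end of the second, and every other start to its own end. This proves (3.2).

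Let $\Phi_1,\dots,\Phi_N$ be random maps, one for each closed block. All the values $\Phi_j(u)$ are to be independent, with laws $P_j(\theta)(u,\cdot)$. Their composition moves $T_0$ with the correct law. The independence between different states is our own choice. It produces collisions, in the spirit of the collision lemma of [8] and [17].

These maps can be sampled in $\mathrm{AC}^0$ with high probability. For each trial of a block, sample a successor of every state; each such value depends on one coordinate of $\theta$. The resulting map differs from $g_t$ with probability at most $3\delta_t/2$. With high probability it differs at only $O(\log d)$ trials in each block.

All the $g_t$ of a block, except possibly the last, become the identity after a relabeling of states. So (A) applies. Use an independent copy of this construction for each value $\Phi_j(u)$. The unfinished block is sampled in the same way.

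*Step 2: labeling the states.* At the end of block $j$, give the label 0 to a state outside the image of $G_j$. At time zero choose the labels arbitrarily. Call $j$ *regular* if $G_j$ is injective on the nonzero states. Proceeding forward in time, assign the labels $1,\dots,m-1$ so that

$$G_j(u)=u\qquad\text{for }u\ne0\text{ and }j\text{ regular}.\tag{3.3}$$

Call an interval $[a,b]$ of blocks *high* if the image of $\Phi_{[a,b]}=\Phi_b\circ\dots\circ\Phi_a$ has at least $m-1$ points. Otherwise call it *low*.

The event $\Phi_j=G_j$ has probability at least $\gamma^m$. So with high probability every stretch of injective maps has length $O(\log d)$.

If $j\ge2$ is irregular, the image of $G_j\circ G_{j-1}$ has at most $m-2$ points. Then $[j-1,j]$ is low with probability at least $\gamma^{2m}$. Disjoint pairs are independent. So with high probability every high interval contains only $O(\log d)$ irregular indices.

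*Step 3: high intervals.* We show that, with high probability, an $\mathrm{AC}^0$ circuit recognizes all high intervals and computes their products. An initial stretch of injective maps is short and is handled by (A). An interval containing a map with at most $m-2$ image points is low. We may therefore assume that the image of $\Phi_a$ has exactly $m-1$ points.

Put a particle on each of these points, and move the particles by $\Phi_{a+1},\Phi_{a+2},\dots$. The interval stays high until two particles collide.

Before that time, the set occupied after block $j$ is the image of $\Phi_{[j',j]}$, where $j'\le j$ is the last index of a noninjective map. Indeed, the occupied set has $m-1$ points and is contained in that image. The interval $[j',j]$ is short. So the circuit can compute all the occupied sets and find the first collision.

It remains to determine which particle is where. The *home* of a particle at $u\ne0$ is $u$. The home of a particle at 0 is the unoccupied state. Until the first collision, block $j$ induces a permutation $\pi_j$ of the homes $1,\dots,m-1$. The circuit computes $\pi_j$ from $\Phi_j$ and the preceding occupied set.

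We claim that for regular $j$, given any past without a collision,

$$\Pr\{\text{no collision at }j,\ \pi_j\ne\mathrm{id}\}\le\frac{m^2}{\gamma^2}\Pr\{\text{collision at }j\}.\tag{3.4}$$

If every particle lands at its home or at 0, and none collide, then $\pi_j$ is the identity. So consider the event that a given particle lands on a given state $u\ne0$ which is the home of a second particle. Let this event have probability $\sigma$. There are two cases.

- The second particle is at $u$, or it is at 0 and $G_j(0)=u$. By (3.2) and (3.3) it lands on $u$ with probability at least $\gamma$, independently of the first. A collision has probability at least $\gamma\sigma$.
- The second particle is at 0 and $G_j(0)\ne u$. Then $u$ is the only unoccupied state, so the nonzero state $G_j(0)$ is occupied. Its occupant collides with the second particle with probability at least $\gamma^2$.

In both cases $\sigma\le\gamma^{-2}\Pr\{\text{collision at }j\}$. Summing over particles and states gives (3.4).

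Start from any stopping time before the first collision. Wait for the next block that produces either a collision or a nontrivial $\pi_j$ with $j$ regular. By (3.4), the second outcome occurs with probability at most $(1+\gamma^2/m^2)^{-1}$. The number of nontrivial regular $\pi_j$ before the first collision thus has a geometric tail.

Take a union bound over $a$, and add the irregular indices counted in Step 2. With high probability only $O(\log d)$ of the $\pi_j$ are nontrivial in any high interval. By (A) the circuit can multiply them, and so recover $\Phi_{[a,b]}$.

*Step 4: the whole product.* Consider the minimal low dyadic subintervals of $[1,N]$. They are disjoint. Each is a single block or has two high halves, so Step 3 identifies them and gives their products.

A gap before, between or after these intervals contains no low dyadic interval. It is therefore a union of $O(\log d)$ high dyadic intervals, and (A) gives its product.

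Join each minimal low interval to the gap before it. The product over each resulting piece lies in the monoid consisting of the identity and all maps with at most $m-2$ image points. Place that product at the right endpoint of its piece, and place the identity at all other indices.

A nontrivial subgroup of this monoid acts faithfully on the common image of its elements. It therefore embeds in the symmetric group on $m-2$ points. That group is trivial for $m=3$ and has order 2 for $m=4$. For $m=5,6$ it is solvable, of order dividing 24. By (B), the pieces can be multiplied in the class named in the theorem. Finally, apply the last gap and the unfinished block.

The random circuit now computes $F(\theta)$ with probability at least $\frac23-o(1)$. Take $O(d)$ independent copies. By Hoeffding's inequality and a union bound, their random choices can be fixed so that at least $\frac35$ of the copies are correct for every $\theta$. An application of (C) completes the proof. ∎

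**Example 3.** Let $W$ be the number of coins with bias $\frac34$.

- The parity of $W$ is computed by a program on two points, so it is feasible with four states. It is not in $\mathrm{AC}^0$ [1], [12]. Thus the least number of states is exactly four.
- Divisibility of $W$ by 3 is computed by a program on three points. It is not in $\mathrm{AC}^0[2]$ [16]. Thus the least number of states is exactly five.

If six states sufficed for every problem that is feasible with bounded memory, Theorems 4 and 5 would give $\mathrm{NC}^1=\mathrm{AC}^0[6]$.

**Example 4.** Restrict the problem of Example 1 to $\theta\in\{-1,1\}^d$. Then $H_1$ says that $\theta$ belongs to a linear code. This is a conjunction of at most $d$ parity checks, so seven states and polynomially many observations resolve the problem. The lower bound of Example 1 is therefore caused by the intermediate biases.

## 4. Concluding remarks

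Cover [10] compared the rule (1.1), which has finite memory and an unbounded program, with a Turing machine. The results above measure the power of that rule for coins when the number of observations is limited. With two-valued biases and polynomially many observations it has exactly the power of polynomial-size formulas. Against a product prior with densities bounded below it is sensitive only to the joint laws of $(\log n)^{m+O(1)}$ coins.

Some condition on the prior is necessary in Theorem 1. The uniform prior on $\{-1,1\}^d$ and the uniform prior on its points of even parity have the same moments up to degree $d-1$. Yet four states distinguish them, with constant advantage, in polynomially many trials.

Three matters remain open. The best exponent in Theorem 1(ii) is located only between $m-5$ and $m+2$, for $m\ge6$. The need for the seventh state rests on the unproved separation of $\mathrm{NC}^1$ from $\mathrm{AC}^0[6]$. Finally, for hypotheses on the solid cube, Theorem 1 gives a necessary condition for a polynomial test, and we have not found a complete characterization.
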